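# The limit points of stochastic approximation with adaptive Nesterov momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delayed supermartingale lemmas for Nesterov momentum treat the momentum parameters as a prescribed sequence in an interval $[c,d]\subset[0,1)$. We ask where the iterates can converge when the parameters are chosen from the history of the run. For convex Lipschitz losses with a strictly convex mean, we determine the set of possible limits exactly, in every dimension. The set is described by a sublinear functional built from a threshold autoregression. It is the same for the stochastic subgradient, proximal Robbins–Monro and composite methods, and it usually contains a neighbourhood of the minimizer. As applications, function restart on a held-out loss minimizes that loss instead of the objective, and gradient restart converges to a wrong quantile. For smooth problems with strong growth constant $\rho$, all momentum rules bounded away from one are guaranteed to converge if and only if $\rho\le3$.

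## 1 Introduction

Stochastic gradient methods [14] and proximal Robbins–Monro methods [19] are often run with Nesterov momentum [11]. Since the best momentum is unknown, it is tempting to let the algorithm choose it, for example by dropping the momentum after a bad step. Such a rule changes one bounded scalar per iteration, and the sampled gradients remain unbiased. This paper shows that the rule can still move the limit, and determines where it can move it.

### 1.1 Stochastic approximation methods with momentum

Consider the minimization of $f(x)=\mathbb E[F(x,\xi)]$ over a closed convex set $C\subset\mathbb R^D$. From fixed $v_0,v_1\in C$, the methods iterate

$$
\begin{aligned}
\textbf{(Step 1)}\quad &x_k=v_k+\theta_k(v_k-v_{k-1}),\\
\textbf{(Step 2)}\quad &v_{k+1}=\Pi_C(x_k-\alpha_kg_k),
\end{aligned}\tag{1}
$$

where $g_k$ is first-order information from a fresh sample $\xi_k$.

Almost sure rates for constant momentum are given in [10]. Zhang [23] studies varying $\theta_k\in[c,d]$ through the delayed inequality

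$$
\mathbb E[r_{k+1}\mid\mathcal F_k]\le(1+\theta_k)r_k-\theta_kr_{k-1}.\tag{2}
$$

The delay is removed by an infinite product of companion matrices, whose entries involve $t_k=\sum_{j\ge k}\theta_k\cdots\theta_j$. This weight depends on all future momentum parameters. The Robbins–Siegmund lemma [15] allows adapted coefficients, but for adapted $\theta_k$ the weight $t_k$ need not be adapted. This leads to our question.

> If $\theta_k\in[c,d]$ may depend on the past, which points can be the limit of (1)?

### 1.2 Stochastic approximation methods with adaptive momentum

The function and gradient restart tests are due to O'Donoghue and Candès [12]. Wang et al. [22] observed that under noise, adaptive restart fires so often that it nearly removes the momentum. Sun et al. [17] proposed a data-dependent heavy-ball parameter clipped to $[0,1-\delta]$, and stated error bounds that vanish with the step size. Our results show that such bounds cannot follow from clipping alone.

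The closest analysis is that of Topollai and Choromanska [18], for a particular rule in an averaged form of the heavy-ball method. They prove convergence when the cap on the momentum shrinks to zero, and an upper bound on the residual error when the cap is fixed. Adaptive preconditioning is also known to displace the limit [1, 13]. To our knowledge, neither the set of attainable limits nor the strong growth threshold has been determined for adaptive momentum.

Several tools are borrowed. The averaging argument follows Kushner and Clark [9] and Benveniste, Métivier and Priouret [2]. Borkar [3] describes stochastic approximation with controlled Markov noise by a differential inclusion; we solve the control problem for momentum and also prove a converse. Our threshold autoregression is a model of Tong and Lim [20], and for $c=0$ its positive part is the reflected autoregression of [4]. The limit set has the form of Walley's set of maximal decisions [21].

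### 1.3 Contributions

- **A convergence lemma with delay and adaptive momentum.** Lemma 4 gives the extreme drifts that adapted momentum can produce in a delayed inequality. Corollary 14 shows that (2) alone no longer implies convergence, even for bounded processes.
- **The exact set of limits.** Theorem 6 characterizes the possible limits of each problem. Every one of them is reached from every starting point by a rule with two values.
- **The limits of adaptive restart.** Theorems 9 and 10 identify non-optimal limits of the two standard restart tests.
- **A sharp threshold under strong growth.** Theorems 12 and 13 show that the threshold is $(3-c)/(1-c)$ when $d<1$ is arbitrary.

Section 2 proves the lemma. Sections 3, 4 and 5 apply it to convex problems, restart schemes and smooth problems. Section 6 works out examples.

## 2 A convergence lemma with delay and adaptive momentum

We first study the nonlinear difference equation that replaces the matrix product (Proposition 1). Proposition 2 and Lemma 3 then prepare the main tool, Lemma 4. The following assumption holds throughout.

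**Assumption 1.**

(a) The sample $\xi_k$ has the law of $\xi$, is independent of $\mathcal F_k$, and is $\mathcal F_{k+1}$-measurable.

(b) The steps $\alpha_k>0$ are deterministic, with $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$ and $\alpha_{k+1}/\alpha_k\to1$.

(c) The parameter $\theta_k\in[c,d]\subset[0,1)$ is $\mathcal F_k$-measurable.

A sequence as in (c) is called a *rule*. We write $u_k=v_k-v_{k-1}$, and $K$ denotes constants that may change from line to line.

### 2.1 The stability of a threshold difference equation

Put $\phi(m)=\max(cm,dm)$. For independent copies $Z_1,Z_2,\dots$ of an integrable random variable $Z$, let

$$
M_0=0,\qquad M_n=\phi(M_{n-1})+Z_n,\qquad \mathcal U[Z]=\lim_{n\to\infty}\mathbb E M_n .
$$

Thus $M_n$ is the largest velocity that momentum in $[c,d]$ can build from these inputs. If $c=d$, then $\mathcal U[Z]=\mathbb EZ/(1-c)$.

**Proposition 1.** *Let $Z$ and $W$ be integrable.*

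*(a) The limit exists, and $|\mathbb EM_n-\mathcal U[Z]|\le d^n\,\mathbb E|Z|/(1-d)$.*

*(b) $\mathcal U$ is convex and positively homogeneous, and $|\mathcal U[Z]-\mathcal U[W]|\le\mathbb E|Z-W|/(1-d)$.*

*(c) If $W\ge0$, then $\mathcal U[Z+W]\ge\mathcal U[Z]+\mathbb EW$.*

*(d) If $\lambda:=\mathbb EZ+\frac{d-c}{2}\,\mathbb E|Z-\mathbb EZ|\ge0$, then $\mathcal U[Z]\ge\lambda$.*

*Proof.* Write $M_n=\Psi_n(Z_1,\dots,Z_n)$. The map $\phi$ is convex, nondecreasing, positively homogeneous and $d$-Lipschitz. Hence $\Psi_n$ has the first three properties and is $d^{n-j}$-Lipschitz in its $j$th argument. Moreover,

$$
|\Psi_{n+1}(z_0,z_1,\dots,z_n)-\Psi_n(z_1,\dots,z_n)|\le d^n|z_0|,
$$

and $\Psi_n(z+w)\ge\Psi_n(z)+w_n$ for $w\ge0$. Taking expectations gives (a), (b) and (c).

For (d), let $\Lambda(m)=\mathbb E\phi(m+Z-\mathbb EZ)+\mathbb EZ$. This function is nondecreasing and $d$-Lipschitz, with $\Lambda(0)=\lambda$. Since $\mathbb E[M_n\mid Z_n]=\mathbb EM_n+Z_n-\mathbb EZ$, Jensen's inequality gives $\mathbb EM_{n+1}\ge\Lambda(\mathbb EM_n)$. So $m=\mathcal U[Z]$ satisfies $m\ge\Lambda(m)$. If $m<0$, then $\Lambda(m)\ge\lambda+dm>m$, a contradiction. Therefore $m\ge0$, and $m\ge\Lambda(0)=\lambda$. ∎

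By (d), when $c<d$ every nonzero centred noise can be turned into a positive drift.

### 2.2 A convergence lemma with delay

For real sequences, write $a_k\preceq b_k$ if for every $\varepsilon>0$ there is $N$ such that

$$
\sum_{k=i}^j(a_k-b_k)\le\varepsilon+\varepsilon\sum_{k=i}^j\alpha_k\qquad\text{for all }j\ge i\ge N .
$$

This relation is transitive and can be added. The following facts are immediate.

- If $\sum a_k$ converges, then $a_k\preceq0$.
- If $a_k\to0$, then $a_k\preceq a_{k+n}\preceq a_k$ for each fixed $n$.
- If $a_k\preceq b_k+\delta\alpha_k$ for every $\delta>0$, then $a_k\preceq b_k$.

**Proposition 2.** *Suppose that $r_{k+1}-r_k\to0$ and $r_{k+1}-r_k\preceq\alpha_kh_k$. If $h_k\le-\gamma<0$ whenever $r_k>R$, then $\limsup r_k\le R$.*

*Proof.* Take $\varepsilon<\gamma$ and the corresponding $N$. If $i\ge N$ and $r_k>R$ for $i\le k\le j$, then

$$
r_{j+1}\le r_i+\varepsilon-(\gamma-\varepsilon)\sum_{k=i}^j\alpha_k .
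$$

So every excursion above $R$ ends. Late excursions start at height $R+o(1)$ and rise by at most $\varepsilon$. ∎

Now let $L(\xi)\ge0$ be square integrable, and let $v_k$ be any adapted sequence with

$$
\|u_{k+1}\|\le d\|u_k\|+\alpha_kL(\xi_k).\tag{3}
$$

Put $s_k=\|u_k\|+\alpha_kL(\xi_k)$. It bounds both $\|u_k\|$ and $\|u_{k+1}\|$.

**Lemma 3.** *(a) Fix $n\ge1$. If $Y_k$ is $\mathcal F_{k+n}$-measurable and $\sup_k\mathbb EY_k^2<\infty$, then $\sum\alpha_k(Y_k-\mathbb E[Y_k\mid\mathcal F_k])$ converges almost surely.*

*(b) Almost surely, $\sum s_k^2<\infty$ and $s_k\preceq K\alpha_k$.*

*Proof.* In (a), each residue class of $k$ modulo $n$ gives an $L^2$-bounded martingale.

For (b), the sequence $\alpha_kL(\xi_k)$ is almost surely square summable. By (3) and Young's convolution inequality, so is $\|u_k\|$. Part (a) gives $\alpha_kL(\xi_k)\preceq\alpha_k\mathbb EL$. Summing (3) gives

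$$
(1-d)\sum_{k=i}^j\|u_k\|\le\|u_i\|+\sum_{k=i}^j\alpha_kL(\xi_k),
$$

and the second claim follows. ∎

In expressions such as $\mathcal U[H(v_k,\xi)]$ and $\mathbb E_\xi H(v_k,\xi)$, the point $v_k$ is held fixed.

**Lemma 4.** *Assume (3). Let $H$ be measurable, with $|H(x,\xi)|\le KL(\xi)$ and with $H(\cdot,\xi)$ Lipschitz of constant $KL(\xi)$. Suppose that $\Delta_k=r_k-r_{k-1}$ satisfies $|\Delta_k|\le K\|u_k\|$ and*

$$
\Delta_{k+1}\le\theta_k\Delta_k-\alpha_kH(v_k,\xi_k)+Ks_k^2.\tag{4}
$$

*Then the following hold almost surely.*

*(a) For every rule, $\Delta_{k+1}\preceq\alpha_k\,\mathcal U[-H(v_k,\xi)]$.*

*(b) We have $\Delta_{k+1}\preceq-\alpha_k\,\mathcal U[H(v_k,\xi)]$ on the event that, for all large $k$, $\theta_k=c$ when $\Delta_k>0$ and $\theta_k=d$ otherwise.*

*(c) We have $\Delta_{k+1}\preceq-\alpha_k\,\mathbb E_\xi H(v_k,\xi)/(1-\theta_k)$ on the event that $\theta_{k+1}-\theta_k\to0$.*

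*Proof.* In the three cases, let $\psi_k(m)$ be $\phi(m)$, $-\phi(-m)$ and $\theta_km$ respectively. Each map is nondecreasing, positively homogeneous and $d$-Lipschitz. On the relevant event, $\theta_k\Delta_k\le\psi_k(\Delta_k)$ for large $k$. Write the claimed bound as $\Delta_{k+1}\preceq\alpha_kh_k$.

Fix $n$, and freeze the point and the map at time $k$:

$$
Y_{k,0}=0,\qquad Y_{k,j+1}=\psi_k(Y_{k,j})-H(v_k,\xi_{k+j}).
$$

Let $e_j=(\Delta_{k+j}-\alpha_kY_{k,j})^+$. By (4) and the properties of $\psi_k$, we have $e_{j+1}\le de_j+R_{k,j}$, where

$$
\begin{aligned}
R_{k,j}={}&Ks_{k+j}^2+|\psi_{k+j}(\Delta_{k+j})-\psi_k(\Delta_{k+j})|\\
&+K\alpha_{k+j}L(\xi_{k+j})\Big(\|v_{k+j}-v_k\|+\Big|1-\frac{\alpha_k}{\alpha_{k+j}}\Big|\Big).
\end{aligned}
$$

For fixed $j$, each term is $o(1)\,s_{k+j}$ as $k\to\infty$. So $R_{k,j}\preceq0$ by Lemma 3(b). Also $e_0\le Ks_k$. Iterating and shifting the index gives

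$$
\Delta_{k+1}\preceq\Delta_{k+n}\preceq\alpha_kY_{k,n}+Kd^n\alpha_k,
$$

with $K$ independent of $n$.

By Lemma 3(a), we may replace $Y_{k,n}$ by $\mathbb E[Y_{k,n}\mid\mathcal F_k]$. This conditional expectation is within $Kd^n$ of $h_k$. In case (a), that is Proposition 1(a). In case (b), apply the same proposition to $-Y_{k,j}$. In case (c), sum a geometric series. Hence $\Delta_{k+1}\preceq\alpha_k(h_k+Kd^n)$ for every $n$, which proves the claim. ∎

## 3 Application in stochastic subgradient and proximal methods

**Assumption 2.** The loss $F$ is jointly measurable and $f$ is finite. Each $F(\cdot,\xi)$ is convex and $L(\xi)$-Lipschitz on $\mathbb R^D$, with $\mathbb EL(\xi)^2<\infty$.

**Algorithm 1.** Run (1) with $\mathcal F_{k+1}$-measurable choices

$$
g_k\in\partial F(w_k,\xi_k),\qquad\|w_k-v_k\|\le s_k.
$$

Since $v_k\in C$ and $\Pi_C$ is nonexpansive, (3) holds. Algorithm 1 contains the three methods of [23].

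- The stochastic subgradient method (ssgd) has $w_k=x_k$.
- The proximal Robbins–Monro method has $w_k=v_{k+1}$. Step 2 is then the optimality condition for minimizing $F(v,\xi_k)+\|v-x_k\|^2/(2\alpha_k)$ over $C$.
- For $F=F_1+F_2$ with convex $L(\xi)$-Lipschitz terms, the composite method takes $w_k=\operatorname{prox}_{\alpha_kF_1(\cdot,\xi_k)}(x_k)$, followed by a projected subgradient step on $F_2$ from $w_k$.

The heavy-ball method, with $w_k=v_k$, is also included.

### 3.1 A lemma for the three methods

For a nonempty compact convex set $S\subset C$, define

$$
r_S(x)=\sqrt{1+\operatorname{dist}^2(x,S)},\qquad H_S(x,\xi)=\frac{F(x,\xi)-F(\Pi_Sx,\xi)}{r_S(x)} .
$$

**Lemma 5.** *(a) Under Assumption 2, the hypotheses of Lemma 4 hold for Algorithm 1 with $r_k=r_S(v_k)$ and $H=H_S$.*

*(b) Let $J$ be continuous and convex on $C$, zero on $S$, and positive on $C\setminus S$. For each $\delta>0$, the ratio $J/r_S$ is bounded away from zero on $\{x\in C:\operatorname{dist}(x,S)\ge\delta\}$.*

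*Proof.* (a) The function $r_S$ is convex and $1$-Lipschitz. Its gradient $(x-\Pi_Sx)/r_S(x)$ is $1$-Lipschitz, being the composition of $I-\Pi_S$ with $z\mapsto z/\sqrt{1+\|z\|^2}$. Also $|H_S|\le L(\xi)$, and $H_S(\cdot,\xi)$ is $3L(\xi)$-Lipschitz.

For $y\in C$, the projection and subgradient inequalities, together with $\|w_k-v_{k+1}\|\le2s_k$, give

$$
\langle v_{k+1}-x_k,v_{k+1}-y\rangle\le\alpha_k\langle g_k,y-v_{k+1}\rangle\le\alpha_k\big(F(y,\xi_k)-F(v_{k+1},\xi_k)\big)+4s_k^2 .
$$

Take $y=\Pi_Sv_{k+1}$ and divide by $r_S(v_{k+1})\ge1$. The Lipschitz bound on $H_S$ then gives

$$
\langle\nabla r_S(v_{k+1}),v_{k+1}-x_k\rangle\le-\alpha_kH_S(v_k,\xi_k)+7s_k^2 .
$$

By convexity and smoothness of $r_S$,

$$
\Delta_{k+1}\le\langle\nabla r_S(v_{k+1}),u_{k+1}\rangle,\qquad\langle\nabla r_S(v_{k+1}),u_k\rangle\le\Delta_k+2s_k^2 .
$$

Since $u_{k+1}=\theta_ku_k+(v_{k+1}-x_k)$, we obtain

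$$
\Delta_{k+1}\le\theta_k\Delta_k-\alpha_kH_S(v_k,\xi_k)+9s_k^2.\tag{5}
$$

(b) Let $\gamma>0$ be the minimum of $J$ on the compact set $\{x\in C:\operatorname{dist}(x,S)=\delta\}$. If that set is empty, there is nothing to prove. Convexity along the segment from $\Pi_Sx$ to $x$ gives $J(x)\ge\gamma\operatorname{dist}(x,S)/\delta$. Hence $J(x)/r_S(x)\ge\gamma/\sqrt{1+\delta^2}$. ∎

### 3.2 Almost sure convergence

Define

$$
J_z(y)=\mathcal U[F(y,\xi)-F(z,\xi)],\qquad\mathcal A=\{z\in C:\ J_z(y)\ge0\text{ for all }y\in C\}.
$$

The set $\mathcal A$ depends only on the problem and on $[c,d]$. By Proposition 1(d) it contains $X^*=\arg\min_Cf$. It equals $X^*$ when $c=d$.

**Theorem 6.** *Consider Algorithm 1 under Assumption 2.*

*(i) For every rule, almost surely, if $v_k$ converges then its limit belongs to $\mathcal A$.*

*(ii) Let $z\in C$ satisfy $J_z(y)>0$ for all $y\in C\setminus\{z\}$. Then $v_k\to z$ almost surely on the event that, for all large $k$,*

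$$
\theta_k=\begin{cases}c,&\|v_k-z\|>\|v_{k-1}-z\|,\\ d,&\text{otherwise.}\end{cases}\tag{6}
$$

*(iii) If $f$ is strictly convex on $C$, then (ii) applies to every $z\in\mathcal A$. Thus $\mathcal A$ is exactly the set of possible limits.*

*Proof.* (i) Apply Lemmas 4(a) and 5(a) with $S=\{y\}$, simultaneously for all $y$ in a countable dense subset of $C$. Suppose that $v_k\to z\notin\mathcal A$. By Proposition 1(b), $J_z(y)$ is jointly continuous, so $J_z(y)<0$ for one of these $y$. Then

$$
\mathcal U[-H_S(v_k,\xi)]=\frac{J_{v_k}(y)}{r_S(v_k)}\longrightarrow\frac{J_z(y)}{r_S(z)}<0 .
$$

Since $\sum\alpha_k=\infty$, Lemma 4(a) forces $r_S(v_k)\to-\infty$, which is impossible.

(ii) Take $S=\{z\}$. Then (6) is the rule of Lemma 4(b), so

$$
\Delta_{k+1}\preceq-\alpha_kJ_z(v_k)/r_S(v_k).
$$

The function $J_z$ is convex, because $\mathcal U$ is convex and monotone. Lemma 5(b) and Proposition 2 give $r_S(v_k)\to1$, that is, $v_k\to z$.

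(iii) Let $z\in\mathcal A$, $y\in C\setminus\{z\}$ and $y'=(y+z)/2$. The variable

$$
W=\tfrac12F(y,\xi)+\tfrac12F(z,\xi)-F(y',\xi)
$$

is nonnegative and has positive mean. Proposition 1(c) gives $\frac12J_z(y)\ge J_z(y')+\mathbb EW>0$. ∎

The set $\mathcal A$ has a first-order description. Where the gradients exist, put

$$
\varkappa(z)=\frac{d-c}{2}\min_{\|e\|=1}\mathbb E\,\big|\langle\nabla F(z,\xi)-\nabla f(z),e\rangle\big| .
$$

**Proposition 7.** *Suppose that $F(\cdot,\xi)$ is almost surely differentiable at $z\in C$. Then $z\in\mathcal A$ if and only if*

$$
\mathcal U[\langle\nabla F(z,\xi),y-z\rangle]\ge0\qquad\text{for all }y\in C.
$$

*If $\|\nabla f(z)\|<\varkappa(z)$, then Theorem 6(ii) applies to $z$.*

*Proof.* Convexity and monotonicity give $J_z(y)\ge\mathcal U[\langle\nabla F(z,\xi),y-z\rangle]$. By dominated convergence and Proposition 1(b), the right side is the limit of $J_z(z+t(y-z))/t$ as $t\downarrow0$. This proves the equivalence. The last claim follows from Proposition 1(d). ∎

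In particular, suppose that $c<d$, the losses are differentiable, and the gradient noise has nonsingular covariance at an interior minimizer. Then every nearby point is an almost sure limit under some rule.

The same lemmas give two situations in which adaptivity is harmless. The first resembles diminishing adaptation in Markov chain Monte Carlo [16].

**Theorem 8.** *Consider Algorithm 1 under Assumption 2, with $X^*$ nonempty and bounded. Then $\operatorname{dist}(v_k,X^*)\to0$ almost surely in each of the following cases:*

*(a) $\theta_{k+1}-\theta_k\to0$ almost surely;*

*(b) some $x^*$ minimizes $F(\cdot,\xi)$ over $C$ for almost every $\xi$.*

*Proof.* Take $S=X^*$ and $J=f-\min_Cf$, so that $\mathbb E_\xi H_S=J/r_S$. By Lemma 5(b) and Proposition 2, it suffices to show that $\Delta_{k+1}\preceq-\alpha_kJ(v_k)/r_S(v_k)$.

In case (a), this follows from Lemma 4(c). In case (b), fix $x\in C$. The variable $F(\Pi_Sx,\xi)-F(x^*,\xi)$ is nonnegative with mean zero, so it vanishes and $H_S(x,\xi)\ge0$ almost surely. Proposition 1(c) gives $\mathcal U[-H_S]\le-\mathbb E_\xi H_S$, and Lemma 4(a) applies. ∎

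## 4 Application in adaptive restart

Rule (6) knows its target. We now show that the two tests of [12] also move the limit. We use them in two-valued form: the momentum is $d$ unless the test fires.

### 4.1 Function restart

The objective $f$ is usually unavailable, so the function test must use a proxy $\Phi$, such as the loss on a held-out sample:

$$
\theta_k=c\ \text{ if }\Phi(v_k)>\Phi(v_{k-1}),\qquad\theta_k=d\ \text{ otherwise.}\tag{7}
$$

**Theorem 9.** *Let Assumption 2 hold with $C=\mathbb R^D$ and $c<d$. Suppose that $\nabla F(\cdot,\xi)$ is $L(\xi)$-Lipschitz, that $f$ has a unique minimizer $x^*$, and that $\nabla F(x^*,\xi)$ has nonsingular covariance.*

*Then there is $\varepsilon>0$ with the following property. If $\Phi$ is convex with Lipschitz gradient and $\sup_x\|\nabla\Phi(x)-\nabla f(x)\|\le\varepsilon$, then Algorithm 1 with rule (7) satisfies $\Phi(v_k)\to\min\Phi$ almost surely.*

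*Proof.* The function $\varkappa$ is continuous and positive at $x^*$. Choose a closed ball $B$ about $x^*$, and then $\varepsilon>0$, such that $\varkappa\ge2\varepsilon$ on $B$ and $f(x)-f(x^*)\ge3\varepsilon\|x-x^*\|$ outside $B$. Then $\Phi$ is coercive. Outside $B$ we have $\|\nabla f\|\ge3\varepsilon$ and $\|\nabla\Phi\|\ge2\varepsilon$.

Put $r_k=\Phi(v_k)$ and $H=\langle\nabla\Phi,\nabla F\rangle$. Up to errors $O(s_k^2)$, we have

$$
\Delta_k=\langle\nabla\Phi(v_k),u_k\rangle,\qquad\Delta_{k+1}=\langle\nabla\Phi(v_k),u_{k+1}\rangle,\qquad u_{k+1}=\theta_ku_k-\alpha_k\nabla F(v_k,\xi_k).
$$

Since $\nabla\Phi$ is bounded and Lipschitz, Lemma 4(b) applies.

Where $\nabla\Phi(x)\ne0$, let $e$ be its unit direction. Then $\langle e,\nabla f(x)\rangle\ge\|\nabla\Phi(x)\|-\varepsilon$. Therefore $\langle e,\nabla f(x)\rangle+\varkappa(x)\ge\varepsilon$, both inside and outside $B$. Proposition 1(d) gives

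$$
\mathcal U[H(x,\xi)]\ge\varepsilon\|\nabla\Phi(x)\|\qquad\text{for all }x .
$$

By convexity of $\Phi$ and compactness of $B$, the right side is bounded away from zero on $\{\Phi\ge\min\Phi+\delta\}$ for each $\delta>0$. Proposition 2 completes the proof. ∎

**Remark.** The condition on $\Phi$ holds for a large held-out sample whenever the gradients obey a uniform law of large numbers, as in logistic regression with bounded features. The method never computes a gradient of $\Phi$, and it receives infinitely many fresh samples. It nevertheless fits the held-out sample exactly.

### 4.2 Gradient restart

The gradient test sets $\theta_{k+1}=0$ if $\langle g_k,u_{k+1}\rangle>0$, and $\theta_{k+1}=d$ otherwise. Let $C=\mathbb R$, let $\xi$ be uniform on $[0,1]$, and take the quantile loss

$$
F(x,\xi)=a(\xi-x)^++(x-\xi)^+.
$$

The minimizer of $f$ is $x^*=a/(a+1)$.

**Theorem 10.** *Let $0<d<1$ and $a>\frac1d+\frac d{1-d}$. The ssgd method with gradient restart converges almost surely to the unique zero $q_0\in(0,1)$ of*

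$$
h(q)=ap\Big(1+\frac d{1-dp}\Big)-q\Big(1+\frac{dq}{(1-dp)(1-dq)}\Big),\qquad p=1-q .
$$

*Moreover, $q_0<x^*$.*

*Proof. The restart pattern.* Put $\zeta_k=-g_k\in\{a,-1\}$ and $m_k=u_k/\alpha_{k-1}$. Then

$$
m_{k+1}=\theta_k\frac{\alpha_{k-1}}{\alpha_k}m_k+\zeta_k .
$$

So $|m_k|$ has a deterministic bound, and $m_k\ge-\frac1{1-d}-o(1)$. For large $k$ there are three cases.

- If $\zeta_k=a$, then $m_{k+1}\ge a-\frac d{1-d}-o(1)>0$. There is no restart.
- If $(\zeta_{k-1},\zeta_k)=(a,-1)$, then $m_{k+1}\ge d\big(a-\frac d{1-d}\big)-1-o(1)>0$. There is a restart.
- If $(\zeta_{k-1},\zeta_k)=(-1,-1)$, the preceding test ensures $\theta_km_k\le0$. So $m_{k+1}\le-1$, and there is no restart.

Thus $\theta_{k+1}=\tau(\zeta_{k-1},\zeta_k)$, where $\tau(a,-1)=0$ and $\tau=d$ otherwise.

*The mean drift.* Let

$$
\Gamma_n(z_0,\dots,z_n)=\sum_{j=1}^nz_j\prod_{i=j}^{n-1}\tau(z_{i-1},z_i).
$$

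For fixed $n$, unrolling the recursion gives

$$
m_{k+n+1}=\Gamma_n(\zeta_k,\dots,\zeta_{k+n})+O(d^n)+o(1).
$$

Evaluating the subgradient at $v_k$ instead of $x_{k+j}$ changes $\zeta_{k+j}$ with conditional probability $O(\alpha_k)$. So, up to $o(1)$, the conditional mean of $\Gamma_n$ given $\mathcal F_k$ is its mean for independent $z_i$ with $\mathbb P(z_i=-1)=q=\Pi_{[0,1]}v_k$.

By stationarity, this mean is within $O(d^n)$ of $\mathbb E[z_1P]$, where

$$
P=\sum_{l\ge0}\prod_{i=1}^l\tau(z_{i-1},z_i).
$$

Let $A=\mathbb E[P\mid z_0=a]$ and $B=\mathbb E[P\mid z_0=-1]$. Conditioning on $z_1$ gives $A=1+dpA$ and $B=1+d(pA+qB)$. Hence $A=1/(1-dp)$, $B=A/(1-dq)$, and

$$
\mathbb E[z_1P]=ap(1+dA)-q(1+dqB)=h(q).
$$

Apply Lemma 3(a), shift the index, and let $n\to\infty$. For both signs we obtain $\pm u_{k+1}\preceq\pm\alpha_kh(\Pi_{[0,1]}v_k)$.

*The limit.* The first term of $h$ decreases in $q$. The subtracted term increases, because $q/(1-d+dq)$ and $1/(1-dq)$ increase. Also $h(0)>0>h(1)$. Proposition 2, applied to $v_k$ and to $-v_k$, gives $v_k\to q_0$.

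At $q=x^*$ we have $ap=q$, and so

$$
h(x^*)=\frac{dq}{1-dp}\Big(1-\frac q{1-dq}\Big).
$$

This is negative because $a>1/d$. Hence $q_0<x^*$. ∎

For $d=0.9$ and $a=19$, one finds $h(0.87)>0>h(0.88)$. The estimator of the $0.95$ quantile therefore converges to a quantile between $0.87$ and $0.88$.

## 5 Application in smooth nonconvex optimization

We now drop convexity and ask how much noise every rule can tolerate. Run (1) with $C=\mathbb R^D$ and $g_k=g(x_k,\xi_k)$.

**Assumption 3.** The function $f$ is bounded below by $f_*$ and has an $\ell$-Lipschitz gradient. Moreover,

$$
\mathbb Eg(x,\xi)=\nabla f(x),\qquad\mathbb E\|g(x,\xi)\|^2\le\rho\|\nabla f(x)\|^2+\sigma^2 .
$$

The case $\sigma=0$ is the strong growth condition. Under it, SGD with small steps converges for every finite $\rho$ [5, 6]. For $c<d$, put

$$
T=\frac{\sqrt{1-c^2}+\sqrt{1-d^2}}{d-c},\qquad\rho^*=2+T^2 .
$$

Since $d<1$, we have $T^2>(1+c)/(1-c)$, and therefore $\rho^*>(3-c)/(1-c)$.

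### 5.1 A lemma for smooth problems

We use one quadratic Lyapunov function for all values of $\theta$, as is usual for switched systems [7].

**Lemma 11.** *Let $\nu=2+2T^2$ and $\omega=2+2T^2(1-d)+2T\sqrt{1-d^2}$. For $\theta\in[c,d]$, the form*

$$
Q_\theta(G,m)=-(1-\theta^2)\|m\|^2+\big(\omega-\nu+(\nu-2)\theta\big)\langle G,m\rangle-(\nu-\rho)\|G\|^2
$$

*satisfies*

$$
Q_\theta(G,m)\le-\big(\sqrt{1-\theta^2}\,\|m\|-T\|G\|\big)^2-(\rho^*-\rho)\|G\|^2 .
$$

*Proof.* The coefficient of $\langle G,m\rangle$ is affine in $\theta$. It equals $2T\sqrt{1-d^2}$ at $d$ and $-2T\sqrt{1-c^2}$ at $c$. Since $\sqrt{1-\theta^2}$ is concave, the coefficient is at most $2T\sqrt{1-\theta^2}$ in absolute value on $[c,d]$. Completing the square gives the claim. ∎

### 5.2 Almost sure convergence

**Theorem 12.** *Under Assumption 3 with $\rho<\rho^*$, every rule satisfies*

$$
\limsup_{n\to\infty}\frac{\sum_{k\le n}\alpha_k\,\mathbb E\|\nabla f(v_k)\|^2}{\sum_{k\le n}\alpha_k}\le\frac{\sigma^2}{\rho^*-\rho}.
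$$

*If $\sigma=0$, then $\nabla f(v_k)\to0$ almost surely. In particular, these conclusions hold for every $d<1$ when $\rho\le(3-c)/(1-c)$.*

*Proof.* Put $G_k=\nabla f(v_k)$, $m_k=u_k/\alpha_{k-1}$, and

$$
V_k=\omega\big(f(v_{k-1})-f_*\big)+\alpha_{k-1}\big(\|m_k\|^2+\nu\langle G_k,m_k\rangle\big).
$$

These variables are integrable, by induction. We have $\|G_k-G_{k-1}\|\le\ell\alpha_{k-1}\|m_k\|$. So for large $k$,

$$
\|m_k\|^2+\nu\langle G_k,m_k\rangle\ge-\tfrac{\nu^2}2\|G_{k-1}\|^2\ge-\nu^2\ell\big(f(v_{k-1})-f_*\big).
$$

Hence $V_k\ge0$ from a deterministic index on.

Let $N_k=\|G_k\|^2+\|m_k\|^2+\sigma^2$. We use $m_{k+1}=\theta_k(\alpha_{k-1}/\alpha_k)m_k-g_k$ and $\|\nabla f(x_k)-G_k\|\le\ell\alpha_{k-1}\|m_k\|$. With deterministic $o(1)$ terms,

$$
\begin{aligned}
\big(f(v_k)-f(v_{k-1})\big)/\alpha_k&\le\langle G_k,m_k\rangle+o(1)N_k,\\
\mathbb E[\|m_{k+1}\|^2\mid\mathcal F_k]&\le\theta_k^2\|m_k\|^2-2\theta_k\langle G_k,m_k\rangle+\rho\|G_k\|^2+\sigma^2+o(1)N_k,\\
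\mathbb E[\langle G_{k+1},m_{k+1}\rangle\mid\mathcal F_k]&\le\theta_k\langle G_k,m_k\rangle-\|G_k\|^2+o(1)N_k .
\end{aligned}
$$

Combining these with weights $\omega$, $1$ and $\nu$ gives

$$
\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k+\alpha_k\big(Q_{\theta_k}(G_k,m_k)+\sigma^2+o(1)N_k\big).
$$

Fix $0<\gamma<\rho^*-\rho$. By Lemma 11, the form $Q_\theta+\gamma\|G\|^2$ is negative definite, uniformly in $\theta\in[c,d]$. So for some $\eta>0$ and all large $k$,

$$
\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-\alpha_k\big(\gamma\|G_k\|^2+\eta\|m_k\|^2\big)+(1+o(1))\alpha_k\sigma^2 .
$$

Take expectations, sum, and let $\gamma\uparrow\rho^*-\rho$. This proves the first claim.

If $\sigma=0$, the same sum gives $\sum\alpha_k(\|G_k\|^2+\|m_k\|^2)<\infty$ almost surely. The increments of $\|G_k\|^2$ are bounded in absolute value by $\ell\alpha_k\|m_{k+1}\|(\|G_k\|+\|G_{k+1}\|)$, so they are summable. Thus $\|G_k\|^2$ converges, and its limit is zero because $\sum\alpha_k=\infty$. ∎

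The threshold $(3-c)/(1-c)$ cannot be raised. The example uses rare large jumps, of the kind that make Kingman's bound on the mean waiting time in a queue [8] nearly tight.

**Theorem 13.** *Let $\rho>(3-c)/(1-c)$. There are $d\in(c,1)$, a convex problem on $\mathbb R$ satisfying Assumption 3 with $\sigma=0$, and a rule with values in $\{c,d\}$, with the following property. For every step sequence in Assumption 1, the run started at $v_0=v_1=R$ satisfies*

$$
\lim_{R\to\infty}\mathbb P\big(f(v_k)\to\infty\text{ and }f'(v_k)\to1\big)=1 .
$$

*Proof.* We first find $Z$ and $d$ with $\mathbb EZ=-1$, $\mathbb EZ^2\le\rho$ and $\mathcal U[Z]>0$.

Fix $s$ with $2/(1-c)<s<\rho-1$. For large $a$, let $Z=a$ with probability $p=s/a^2$, and $Z=-b$ otherwise, where $b=(1+pa)/(1-p)$. Then $\mathbb EZ=-1$. As $a\to\infty$, we have $b\to1$ and $\mathbb EZ^2\to s+1<\rho$.

By induction, $M_n\ge-B$, where $B=b/(1-c)$. With probability $p(1-p)^j$, the last input equal to $a$ arrived exactly $j$ steps before time $n$. In that case $M_n\ge y_j$, where $y_0=a-cB$ and $y_{j+1}=\phi(y_j)-b$.

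Let $N=\lfloor(a-cB)/b\rfloor$. For $j\le N$, we have $y_j\to a-cB-jb$ as $d\uparrow1$. Therefore

$$
\liminf_{d\uparrow1}\mathcal U[Z]\ge-B+\sum_{j=0}^Np(1-p)^j(a-cB-jb).
$$

As $a\to\infty$, we have $pN\to0$, and the right side tends to $-\frac1{1-c}+\frac s2>0$. Fix a large $a$, and then $d$ close to one.

Let $f$ be the Huber function, with $f'=\Pi_{[-1,1]}$, and let $g(x,Z)=-Zf'(x)$. Assumption 3 holds with $\sigma=0$. Take $\theta_k=c$ if $u_k<0$, and $\theta_k=d$ otherwise. As long as $x_k\ge1$, the increments obey

$$
u_1=0,\qquad u_{k+1}=\phi(u_k)+\alpha_kZ_k .
$$

Consider this recursion for all $k$. It does not depend on $R$. Lemma 4(b), with $r_k=-v_k$ and $H=Z$, shows that $\sum u_k=+\infty$ almost surely. So $\inf_k(x_k-R)$ is almost surely finite for this recursion. With probability tending to one as $R\to\infty$, it has $x_k\ge1$ for all $k$, and then it coincides with the actual run. ∎

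## 6 Examples

### 6.1 Least absolute deviation

Let $F(x,\xi)=|x-\xi|$, with $\xi$ uniform on $C=[0,1]$. Then $f$ is strictly convex on $C$, with minimizer $1/2$. Proposition 7 reduces membership in $\mathcal A$ to the sign of $\mathcal U[Z]$ for variables $Z\in\{-1,1\}$ with mean $\mu=\pm(2z-1)$.

Suppose that $c<d\le1/2$, and put $\delta=d-c$ and $\bar\theta=(c+d)/2$. Since $|\phi(M_{n-1})|<1$, the variable $M_n$ has the sign of $Z_n$. Hence

$$
\phi(M_n)=\big(\bar\theta+\tfrac\delta2Z_n\big)\big(\phi(M_{n-1})+Z_n\big).
$$

Taking expectations and passing to the limit gives

$$
\mathcal U[Z]=\frac{\mu+\frac\delta2(1-\mu^2)}{1-\bar\theta-\frac\delta2\mu},\qquad\mathcal A=\Big\{z:\ |2z-1|\le\frac{\sqrt{1+\delta^2}-1}{\delta}\Big\}.
$$

For momentum in $[0,1/2]$, the possible limits of this median estimator are exactly the points of

$$
\Big[\tfrac{3-\sqrt5}2,\ \tfrac{\sqrt5-1}2\Big]\approx[0.382,\,0.618].
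$$

The same problem shows that the delayed Doob lemma of [23] does not extend to adapted momentum.

**Corollary 14.** *For all $0\le c<d<1$, there are an adapted sequence $\theta_k\in\{c,d\}$ and a bounded nonnegative adapted process that satisfies (2) and almost surely does not converge.*

*Proof.* By Proposition 7, Theorem 6(ii) applies to $1/2$ and to some $z\ne1/2$. Run ssgd with rule (6), alternating between these two targets. Switch whenever $v_k$ is within $|z-1/2|/3$ of the current target. Every phase ends almost surely, by Theorem 6(ii). So $r_S(v_k)$ does not converge for $S=\{1/2\}$.

Here $L\equiv1$, so $9s_k^2\le\beta_k$ for a deterministic summable sequence $\beta_k$. Since $\mathbb E_\xi H_S\ge0$, inequality (5) gives (2) up to the error $\beta_k$. To remove the error, define

$$
e_1=0,\qquad e_{k+1}=de_k+\beta_k,\qquad b_k=\sum_{j>k}e_j .
$$

Then $b_k\to0$ and $b_{k+1}-b_k\le\theta_k(b_k-b_{k-1})-\beta_k$. The process $r_S(v_k)+b_k$ has the required properties. ∎

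### 6.2 Gaussian gradient noise

Let $F(x,\xi)=f(x)+\langle\xi,x\rangle$ on $\mathbb R^D$. Suppose that $f$ is Lipschitz, differentiable and strictly convex, and that $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma$ nonsingular.

Let $Z$ be standard normal. By Proposition 1(b) and (c), the equation $\mathcal U[Z-\kappa]=0$ has a unique root $\kappa$. By Proposition 1(d), $\kappa\ge(d-c)/\sqrt{2\pi}$. The variable $\langle\nabla F(z,\xi),e\rangle$ has the law of $\langle\nabla f(z),e\rangle+\|\Sigma^{1/2}e\|Z$, so Proposition 7 gives

$$
\mathcal A=\{z:\ \|\Sigma^{-1/2}\nabla f(z)\|\le\kappa\}.
$$

Minibatches of size $n$ replace $\kappa$ by $\kappa/\sqrt n$. Smaller step sizes leave the set unchanged.

## 7 Conclusion

We studied Nesterov momentum when its parameter is adapted to the samples. There are two main findings.

1. **Limits under adaptive momentum.** The expectation in the optimality condition is replaced by the sublinear functional $\mathcal U$. For strictly convex objectives, the resulting condition describes exactly the possible limits of the subgradient, proximal and composite methods. Both standard restart tests can produce non-optimal limits.

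2. **Conditions for convergence to a solution.** For convex losses, slow adaptation or interpolation is enough. For smooth problems under strong growth, all rules bounded away from one are guaranteed to converge exactly when $\rho\le3$.

Two questions remain open. Theorem 6 does not describe the cluster points of runs that fail to converge. Also, $\rho^*$ is shown to be sharp only as $d\uparrow1$, and we do not claim that it is optimal for a fixed $d$.
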